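# ON THE OPTIMAL CONSTANT IN THE BOUND OF KANTOROVICH DISTANCES BY DUAL SOBOLEV NORMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mu$ be a log-concave probability measure with a density on $\mathbb R^d$, and let $d\nu=f\,d\mu$ be another probability measure. We show that, for $1\leqslant p<\infty$,
$$\mathrm W_p^p(\nu,\mu)\leqslant \Gamma(p+1)\,\|f-1\|_{\mathrm H^{-1,p}(\mu)}^p ,$$
and that the constant is optimal for the standard Gaussian measure in every dimension. The constant known previously, which needs no convexity, is $p^p$. On a compact weighted manifold with empty or convex boundary satisfying $CD(0,N)$, $N\geqslant1$, the constant becomes $N^p\,\Gamma(p+1)\Gamma(N)/\Gamma(N+p)$. With $N=d$, this is optimal for the volume measure of each such $d$-dimensional manifold with non-negative Ricci curvature. For finite $N$ the bound persists at $p=\infty$. The proof rests on a differential inequality for a family of obstacle problems.

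*Key words and phrases:* Kantorovich distance, dual Sobolev norm, curvature-dimension condition, obstacle problem, optimal matching, torsional rigidity.

## §1. Introduction

Given probability measures $\nu$ and $\mu$ on a Riemannian manifold $M$ with distance $\rho$, and $1\leqslant p<\infty$, the Kantorovich distance between them is
$$\mathrm W_p(\nu,\mu)=\inf\Big(\int_{M\times M}\rho(x,y)^p\,d\pi(x,y)\Big)^{1/p},$$
where $\pi$ ranges over the couplings of $\nu$ and $\mu$. For $p=\infty$ the essential supremum of $\rho$ is used instead. Let $d\mu=e^{-V}dx$ and $\mathrm L=\Delta-\nabla V\cdot\nabla$, with Neumann conditions if there is a boundary. When $d\nu=f\,d\mu$, linearizing the transportation problem leads to the dual Sobolev norm
$$\|f-1\|_{\mathrm H^{-1,p}(\mu)}=\big\|\nabla(-\mathrm L)^{-1}(f-1)\big\|_{\mathrm L^p(\mu)} .$$
The two quantities are related by the inequality
$$\mathrm W_p^p(\nu,\mu)\leqslant p^p\,\|f-1\|^p_{\mathrm H^{-1,p}(\mu)},\tag{1}$$
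due to R. Peyre [14] for $p=2$ and to M. Ledoux [8, Theorem 2] for all finite $p$. It is the basic estimate in the treatment of Gaussian samples in [8, 9], which follows the PDE approach to optimal matching of L. Ambrosio, F. Stra and D. Trevisan [1]. It also underlies Fourier bounds on transportation distances [17, 5].

As observed in [8], small perturbations of $\mu$ show that for $p=2$ the constant $4$ in (1) is off by a factor of at most $4$. For the uniform measure on an interval, the distance and the norm coincide (cf. [6]). The constant can also be lowered when $f$ is bounded from below [14, 1]. For densities which may vanish, we know of no improvement of (1), either for the Gaussian measure or for the flat torus of dimension $d\geqslant2$.

This note determines the optimal constant in these cases. The answer for the Gaussian measure is the following.

**Theorem 1.** *Let $\mu$ be a log-concave probability measure with a density on $\mathbb R^d$, and let $1\leqslant p<\infty$. For every probability measure $d\nu=f\,d\mu$ for which the right-hand side is defined,*
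$$\mathrm W_p^p(\nu,\mu)\leqslant\Gamma(p+1)\,\|f-1\|^p_{\mathrm H^{-1,p}(\mu)}.\tag{2}$$
*If $\mu$ is the standard Gaussian measure, the constant is optimal for every $p$ and every $d$.*

In particular the factor $4$ should be $2$. Inequality (2) is the infinite-dimensional member of a family indexed by the curvature-dimension conditions $CD(0,N)$. Fix $N\in[d,\infty]$. We work in either of two settings.

**(A)** $M$ is a smooth compact connected Riemannian manifold of dimension $d$. Its boundary is empty, or smooth with non-negative second fundamental form. The measure $d\mu=e^{-V}dx$ is a probability measure, $V$ is smooth, and
$$\mathrm{Ric}+\nabla^2V\geqslant\frac{\nabla V\otimes\nabla V}{N-d}.\tag{3}$$
If $N=d$, this means that $V$ is constant and $\mathrm{Ric}\geqslant0$.

**(B)** $M$ is the closure of an open convex set $O\subset\mathbb R^d$, and $\mu$ has a positive probability density on $O$ whose power $1/(N-d)$ is concave. This means that the density is log-concave if $N=\infty$, and constant if $N=d$.

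Call *cost* a convex function $c:[0,\infty)\to[0,\infty)$ with $c(0)=0$, and set $\mathcal T_c(\nu,\mu)=\inf_\pi\int c(\rho)\,d\pi$. Call *flux from $\mu$ to $\nu$* a vector field $J\in\mathrm L^1(\mu)$ such that
$$\int_M h\,d\nu-\int_M h\,d\mu=\int_M\nabla h\cdot J\,d\mu\tag{4}$$
for all bounded Lipschitz functions $h$. The field $\nabla(-\mathrm L)^{-1}(f-1)$ is an example, but $\nu$ need not have a density.

Finally, let $\xi_N$ be a positive random variable with
$$\mathbb P(\xi_N>z)=\Big(1-\frac zN\Big)^{N-1},\qquad 0\leqslant z<N,$$
and $\xi_N\leqslant N$. Thus $\xi_1=1$, while $\xi_\infty$ is standard exponential. In all cases $\mathbb E(\xi_N)=1$.

**Theorem 2.** *In either setting* (A) *or* (B), *for every probability measure $\nu$ on $M$, every flux $J$ from $\mu$ to $\nu$ and every cost $c$,*
$$\mathcal T_c(\nu,\mu)\leqslant\int_M\mathbb E\big(c(\xi_N|J|)\big)\,d\mu.\tag{5}$$
*In particular, for $1\leqslant p<\infty$,*
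$$\mathrm W_p^p(\nu,\mu)\leqslant K_{p,N}\int_M|J|^p\,d\mu,\qquad K_{p,N}=\frac{N^p\,\Gamma(p+1)\,\Gamma(N)}{\Gamma(N+p)},\tag{6}$$
*with $K_{p,\infty}=\Gamma(p+1)$. If $N<\infty$, then also*
$$\mathrm W_\infty(\nu,\mu)\leqslant N\,\|J\|_{\mathrm L^\infty(\mu)}.\tag{7}$$

For example $K_{2,N}=\frac{2N}{N+1}$, which is $\frac43$ on the two-dimensional torus or sphere. Since $K_{p,N}\leqslant N^p$, the constant in front of the norm stays bounded as $p\to\infty$ when $N$ is finite, in contrast with (1).

For the Lebesgue measure on $\mathbb R^d$, a bound of the type (7), up to a dimensional constant, was obtained by M. Sodin and B. Tsirelson [16], following M. Laczkovich [7]. The constants in Theorem 2 are exact in the following sense.

**Theorem 3.** (i) *For every $N\in[1,\infty]$ there is a one-dimensional example in setting* (B) *for which* (5) *is an equality for all costs.*

(ii) *Let $\mu$ be the normalized volume of any manifold in setting* (A) *with $N=d$. Then the constants $K_{p,d}$ in* (6) *and $d$ in* (7) *are optimal, even among smooth densities $f$ with $J=\nabla(-\mathrm L)^{-1}(f-1)$.*

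Some geometric assumption is necessary, since Pareto laws show that $p^p$ cannot be lowered in general (see §6). The nearly extremal measures $\nu$ are obtained by emptying a small ball, or a distant half-space in the Gaussian case. As a by-product, we obtain a sharp lower bound on the torsional rigidity of any open subset of $\mathbb R^d$ of finite volume (Corollary 6).

As in [8], the proof starts from the Kantorovich duality and the Hamilton–Jacobi equation. We then use the solution of that equation as a moving obstacle, and study the obstacle problem jointly in time and in its right-hand side. The main estimate is an infinitesimal form of the known principle that, under non-negative curvature, infimum convolution preserves upper bounds on the Laplacian (cf. [3, 13]). It is proved by a Bochner argument in the manner of [21, 11], with a nonlinear Bochner formula of the kind used in [19]. The new point is that, after integration over $M$, this estimate becomes a closed linear inequality which can be solved exactly.

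Section 2 gives a dual form of Theorem 2. Section 3 establishes the differential inequality, and Section 4 integrates it, which settles setting (A). Section 5 treats the Gaussian and log-concave cases. Section 6 proves the optimality statements and two geometric corollaries. The last Section 7 returns to the matching problem. Throughout, terms containing $1/N$ are read as $0$ when $N=\infty$.

## §2. Transportation bounds in dual form

For a cost $c$ and a bounded function $\varphi$ on $M$, set
$$Q_s\varphi(x)=\inf_{y\in M}\Big[\varphi(y)+s\,c\Big(\frac{\rho(x,y)}s\Big)\Big],\qquad s>0,$$
and $Q_0\varphi=\varphi$. The Kantorovich duality [20, Chapter 5] states that
$$\mathcal T_c(\nu,\mu)=\sup\Big(\int_MQ_1\varphi\,d\nu-\int_M\varphi\,d\mu\Big),\tag{8}$$
the supremum being over bounded Lipschitz functions $\varphi$. We prove the following statement, in which $\nu$ no longer appears.

**Proposition 4.** *In either setting, let $c$ be a cost and let $\varphi$ be bounded and $\ell$-Lipschitz. There is an $\ell$-Lipschitz function $h$ with $Q_1\varphi\leqslant h\leqslant\sup\varphi$ such that, for every bounded measurable vector field $J$,*
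$$\int_M(h+\nabla h\cdot J)\,d\mu\leqslant\int_M\varphi\,d\mu+\int_M\mathbb E\big(c(\xi_N|J|)\big)\,d\mu.\tag{9}$$

**Proof of Theorem 2.** Since $\nabla h$ is bounded, (9) extends to all $J\in\mathrm L^1(\mu)$ by considering $J\mathbf 1_{\{|J|\leqslant k\}}$ as $k\to\infty$. If $J$ is a flux from $\mu$ to $\nu$, the left-hand side of (9) equals $\int h\,d\nu$, which is at least $\int Q_1\varphi\,d\nu$. Hence (5) follows from (8).

The choice $c(r)=r^p$ gives (6), because
$$\mathbb E(\xi_N^p)=p\int_0^Nz^{p-1}\,\mathbb P(\xi_N>z)\,dz=K_{p,N}.$$
For $c(r)=(r-N\|J\|_\infty)_+$ the right-hand side of (5) vanishes, and an optimal coupling for this cost gives (7). $\square$

We shall pass to the limit in Proposition 4 several times, always in the same way. A uniformly bounded and uniformly Lipschitz sequence $h_k$ has a subsequence which converges locally uniformly, with gradients converging weakly-$*$ in $\mathrm L^\infty$. Along this subsequence, the left-hand side of (9) converges for every bounded $J$.

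Two reductions on the cost are useful. First, let
$$c_\ell(r)=\inf_{0\leqslant r'\leqslant r}\big[c(r')+\ell(r-r')\big].$$
This is a Lipschitz cost and $c_\ell\leqslant c$. Moving $y$ along a geodesic towards $x$ shows that $c$ and $c_\ell$ define the same function $Q_1\varphi$. So we may assume that $c$ is Lipschitz.

Second, call a cost *regular* if its even extension to $\mathbb R$ is smooth and $0<\inf c''\leqslant\sup c''<\infty$. Given a Lipschitz cost, mollify its even extension at scale $1/k$, subtract the value at $0$, and add $r^2/k$. This produces regular costs $c_k$ with
$$|c_k(r)-c(r)|\leqslant \frac{C(1+r^2)}k .$$
On a compact manifold, the corresponding functions $Q_1\varphi$ converge uniformly, and the right-hand sides of (9) converge. In setting (A) it is therefore enough to treat regular costs.

## §3. A differential inequality for the obstacle problem

In this section and the next we are in setting (A), and $c$ is regular. Its Legendre transform $c^*$ is regular as well. For a tangent vector $v$, put $H(v)=c^*(|v|)$. Then $H$ is smooth, and the eigenvalues of its Hessian $D^2H$ in the variable $v$ lie between two positive constants.

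The function $(t,x)\mapsto Q_{1-t}\varphi(x)$ is Lipschitz on $[0,1]\times M$ and $\ell$-Lipschitz in $x$. It satisfies the Hamilton–Jacobi equation $\partial_t\psi=H(\nabla\psi)$ almost everywhere (cf. [20]).

Fix $\delta>0$. Mollify this function in local charts, with one-sided kernels near the boundary of $[0,1]\times M$, and glue by a partition of unity. Since $H$ is convex, the inequality $\partial_t\psi\geqslant H(\nabla\psi)$ is preserved up to an arbitrarily small error, which is absorbed by adding a small multiple of $t$. We obtain a smooth function $\psi=\psi_t(x)$ on $[0,1]\times M$ such that
$$\partial_t\psi\geqslant H(\nabla\psi),\qquad|\nabla\psi|\leqslant\ell+\delta,\qquad|\psi_t-Q_{1-t}\varphi|\leqslant\delta.\tag{10}$$

The functions of interest minimize $\int(ah+H(\nabla h))\,d\mu$ under the constraint $h\geqslant\psi_t$, where $a>0$ is a parameter. To keep everything smooth, we penalize the constraint. Fix $0<\varepsilon<1$, and define
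$$U(t,a)=\min_h\int_M\Big[ah+H(\nabla h)+a\varepsilon\,e^{(\psi_t-h)/\varepsilon}\Big]d\mu.\tag{11}$$

The functional is strictly convex, and it does not increase when $h$ is truncated to the interval $[\min\psi,\max\psi]$. It thus has a unique minimizer $h=h_{t,a}$, with values in this interval. Write
$$Z=DH(\nabla h),\qquad A=D^2H(\nabla h),\qquad f=e^{(\psi_t-h)/\varepsilon},$$
and $\operatorname{div}_\mu Z=\operatorname{div}Z-\nabla V\cdot Z$. The field $Z$ is a positive multiple of $\nabla h$. With $\mathbf n$ the outer normal, the Euler–Lagrange equation is therefore
$$\operatorname{div}_\mu Z=a(1-f)\ \text{ in }M,\qquad\partial_{\mathbf n}h=0\ \text{ on }\partial M.\tag{12}$$
In particular $\int f\,d\mu=1$.

Equation (12) is uniformly elliptic, so its bounded weak solution is $C^{1,\alpha}$ up to the boundary [12], and then smooth by Schauder theory. Its linearization is, up to sign, the operator
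$$\mathcal Lu=-\operatorname{div}_\mu(A\nabla u)+\frac{af}\varepsilon\,u ,$$
which is invertible under Neumann conditions. By the implicit function theorem, $h$ is smooth in $(t,a,x)$.

On $\partial M$ the gradient of $h$ is tangent to the boundary, so $A\mathbf n$ is a positive multiple of $\mathbf n$. Multiplying by the negative part of $u$ and integrating by parts then gives the maximum principle
$$\mathcal Lu\geqslant0\ \text{ in }M\quad\text{and}\quad\partial_{\mathbf n}u\geqslant0\ \text{ on }\partial M\quad\Longrightarrow\quad u\geqslant0.\tag{13}$$

The curvature assumption is used only in the next lemma.

**Lemma 5.** *For all $t\in[0,1]$ and $a>0$, we have $|\nabla h|\leqslant\ell+\delta$ and*
$$\partial_th\geqslant H(\nabla h)-\frac{a^2}N\,\partial_ah-\frac{a\varepsilon}N\qquad\text{on }M.\tag{14}$$

**Proof.** Differentiating (12) in $t$ and in $a$ gives
$$\mathcal L(\partial_th)=\frac{af}\varepsilon\,\partial_t\psi,\qquad\mathcal L(\partial_ah)=f-1,\tag{15}$$
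and both derivatives satisfy the Neumann condition.

Let $w=H(\nabla h)$. Since $H$ is invariant under parallel transport, $\nabla Z=A\,\nabla^2h$ and $\nabla w=\nabla^2h\,Z$. Hence $A\nabla w=\nabla_ZZ$. For any smooth vector field, commuting covariant derivatives yields
$$\operatorname{div}_\mu(\nabla_ZZ)=Z\cdot\nabla\operatorname{div}_\mu Z+\operatorname{tr}\big((\nabla Z)^2\big)+(\mathrm{Ric}+\nabla^2V)(Z,Z).$$
Here $\nabla Z$ is the product of a positive definite matrix and a symmetric matrix, so its eigenvalues are real. Therefore $\operatorname{tr}((\nabla Z)^2)\geqslant(\operatorname{div}Z)^2/d$. By (3) and the Cauchy–Schwarz inequality, the last two terms add up to at least $(\operatorname{div}_\mu Z)^2/N$. Using (12),
$$\operatorname{div}_\mu(A\nabla w)\geqslant-\frac{af}\varepsilon\,Z\cdot(\nabla\psi-\nabla h)+\frac{a^2(1-f)^2}N .$$
The convexity of $H$ gives $Z\cdot(\nabla\psi-\nabla h)\leqslant H(\nabla\psi)-w$. We conclude that
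$$\mathcal Lw\leqslant\frac{af}\varepsilon\,H(\nabla\psi)-\frac{a^2(1-f)^2}N .\tag{16}$$
On the boundary, differentiating $\partial_{\mathbf n}h=0$ in the tangent direction $Z$ shows that
$$\partial_{\mathbf n}w=\nabla^2h(Z,\mathbf n)=-\mathrm{II}(Z,\nabla h)\leqslant0,$$
where $\mathrm{II}$ is the second fundamental form.

By (10) and (16), the maximum principle (13) applies to $c^*(\ell+\delta)-w$. This proves the gradient bound.

Next, set
$$G=\partial_th-w+\frac{a^2}N\,\partial_ah+\frac{a\varepsilon}N .$$
Then $\partial_{\mathbf n}G\geqslant0$ on $\partial M$. By (15), (16) and (10),
$$\mathcal LG\geqslant\frac{af}\varepsilon\big(\partial_t\psi-H(\nabla\psi)\big)+\frac{a^2}N\big[(1-f)^2+(f-1)+f\big]\geqslant\frac{a^2f^2}N\geqslant0 .$$
Hence $G\geqslant0$ by (13), which is (14). $\square$

## §4. Integration of the differential inequality

We now complete the proof of Proposition 4 in setting (A). Set
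$$m(t,a)=\int_Mh_{t,a}\,d\mu,\qquad I(t,a)=\int_MH(\nabla h_{t,a})\,d\mu .$$
The function $m$ is bounded by $\max|\psi|$.

The first step is to express $I$ in terms of $m$. Since $\int f\,d\mu=1$, we have $U=am+I+a\varepsilon$. By (11), $U(t,\cdot)$ is an infimum of affine functions of $a$. It is thus concave, with derivative $m+\varepsilon$, and it tends to $0$ as $a\to0$. Consequently $m(t,\cdot)$ is non-increasing and
$$a\,m(t,a)+I(t,a)=\int_0^am(t,b)\,db.\tag{17}$$
Integrating (14) over $M$ therefore gives an inequality for $m$ alone:
$$\partial_tm(t,a)\geqslant\int_0^a\big[m(t,b)-m(t,a)\big]\,db-\frac{a^2}N\,\partial_am(t,a)-\frac{a\varepsilon}N.\tag{18}$$

The second step is a change to self-similar variables. For $0\leqslant t<1$ and $0<z<N$, put $s=1-t$ and $\alpha_t(z)=m(t,z/s)$. Then
$$\partial_t\alpha_t=\partial_tm+\frac z{s^2}\,\partial_am,\qquad\partial_am=s\,\alpha_t' .$$
So (18) implies
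$$s\,\partial_t\alpha_t\geqslant\mathcal G\alpha_t-\varepsilon,\tag{19}$$
where
$$\mathcal G\alpha(z)=\int_0^z\big[\alpha(y)-\alpha(z)\big]\,dy+z\Big(1-\frac zN\Big)\alpha'(z).$$

The operator $\mathcal G$ generates a Markov process on $(0,N)$, and its invariant density is $S(z)=\mathbb P(\xi_N>z)$. To check this, note that $\int_0^NS\,dz=1$ and that
$$\overline S(z):=\int_z^NS(y)\,dy=\Big(1-\frac zN\Big)S(z).$$
If $\alpha$ is bounded, monotone and $C^1$, Fubini's theorem and an integration by parts give
$$\int_0^NS\,\mathcal G\alpha\,dz=\int_0^N\big(\overline S-zS\big)\,\alpha\,dz+\int_0^Nz\,\overline S\,\alpha'\,dz=0 .\tag{20}$$
The boundary terms vanish because $z\overline S(z)\to0$ at both ends. Monotonicity also shows that $\int S\,|\mathcal G\alpha|\,dz\leqslant C\sup|\alpha|$.

We may thus divide (19) by $s$, integrate over $t\in[0,1-\varepsilon]$ and against $S(z)\,dz$, and exchange the two integrals. By (20),
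$$\int_0^NS\,\alpha_0\,dz\leqslant\int_0^NS\,\alpha_{1-\varepsilon}\,dz+\varepsilon\log\frac1\varepsilon.\tag{21}$$

It remains to identify the two sides. Write $\xi=\xi_N$. By the definition of $S$ and by (17),
$$\int_0^NS\,\alpha_t\,dz=\mathbb E\Big(\int_0^\xi\alpha_t(z)\,dz\Big)=\mathbb E\Big(\xi\,m\big(t,\tfrac\xi s\big)+s\,I\big(t,\tfrac\xi s\big)\Big).$$
Taking $\psi_t$ as a competitor in (11) shows that $am+I\leqslant a\int\psi_t\,d\mu+c^*(\ell+\delta)$. We use this at $t=1-\varepsilon$. As $\mathbb E(\xi)=1$, inequality (21) becomes
$$\mathbb E\big(\xi\,m(0,\xi)+I(0,\xi)\big)\leqslant\int_M\psi_{1-\varepsilon}\,d\mu+\varepsilon\,c^*(\ell+\delta)+\varepsilon\log\frac1\varepsilon.\tag{22}$$

Now define
$$h^\varepsilon=\mathbb E\big(\xi\,h_{0,\xi}\big).$$
This is an average of the functions $h_{0,a}$ with total weight one. It therefore takes values in $[\min\psi,\max\psi]$, and it is $(\ell+\delta)$-Lipschitz by Lemma 5. Jensen's inequality and $\int f\,d\mu=1$ give
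$$\int_Me^{(\psi_0-h^\varepsilon)/\varepsilon}\,d\mu\leqslant1.\tag{23}$$
For any bounded vector field $J$, Young's inequality gives
$$\nabla h^\varepsilon\cdot J=\mathbb E\big(\nabla h_{0,\xi}\cdot\xi J\big)\leqslant\mathbb E\big(H(\nabla h_{0,\xi})\big)+\mathbb E\big(c(\xi|J|)\big).$$
Hence $\int(h^\varepsilon+\nabla h^\varepsilon\cdot J)\,d\mu$ is at most the left-hand side of (22) plus $\int\mathbb E(c(\xi|J|))\,d\mu$.

Let $\varepsilon\to0$ along a subsequence, as explained in §2. Since $\mu$ has full support, (23) forces the uniform limit $h$ to satisfy $h\geqslant\psi_0$. By (10) and (22), this limit is $(\ell+\delta)$-Lipschitz, satisfies
$$Q_1\varphi-\delta\leqslant h\leqslant\sup\varphi+\delta,$$
and obeys (9) up to an additive error $\delta$. Letting $\delta\to0$ proves Proposition 4 in setting (A).

## §5. The Gaussian and log-concave cases

Setting (B) follows by approximation. By §2, we may take $c$ Lipschitz.

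Exhaust $O$ by an increasing sequence of smooth compact convex bodies $M_k\subset O$. On $M_k$, mollify the concave function which defines the density of $\mu$, namely its power $1/(N-d)$, or its logarithm if $N=\infty$. Mollification preserves concavity. After normalization we get probability measures $\mu_k$ on $M_k$ with smooth positive densities, and these satisfy (3). If the mollification scales are small enough, $\mu_k\to\mu$ in total variation. When $N=d$, simply take the uniform measure on $M_k$.

Apply Proposition 4 in setting (A) to $(M_k,\mu_k)$ and the restriction of $\varphi$. Restricting the infimum to $M_k$ can only increase $Q_1\varphi$. We therefore obtain $\ell$-Lipschitz functions $h_k$ on $M_k$ with $Q_1\varphi\leqslant h_k\leqslant\sup\varphi$, which satisfy (9) for $\mu_k$. Extend them to $M$ with the same Lipschitz constant and with values in $[\inf\varphi,\sup\varphi]$.

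For bounded $J$, all the integrands in (9) are bounded uniformly in $k$. So $\mu_k$ may be replaced by $\mu$ at the price of an error tending to $0$. A limit $h$ of the $h_k$ then satisfies (9). It satisfies $h\geqslant Q_1\varphi$ on $O$, and hence on $M$ by continuity.

This completes the proofs of Proposition 4 and Theorem 2. Inequality (2) is the case $N=\infty$ of (6).

## §6. Optimality of the constants

We begin with Theorem 3 (i). For $N<\infty$, let $d\mu=Nx^{N-1}dx$ on $[0,1]$ and $\nu=\delta_1$. Then $J(x)=x/N$ is a flux. If $R$ has law $\mu$ and is independent of $\xi_N$, then
$$1-R\ \text{ and }\ \frac{\xi_NR}N\ \text{ have the same law}.\tag{24}$$
Indeed, both variables are bounded, and both have $p$-th moment $\Gamma(p+1)\Gamma(N+1)/\Gamma(N+p+1)$ for every $p>0$. So (5) is an equality for all costs. For $N=\infty$, the same holds with $d\mu=e^{-x}dx$ on $[0,\infty)$, $\nu=\delta_0$ and $J=-1$.

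The remaining optimality statements come from one construction. Let $\Omega$ be a smooth open set, relatively compact in the interior of $M$, with non-empty boundary and no component equal to $M$. Let $u$ solve
$$\mathrm Lu=-1\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega .$$
For $\beta>0$, take a smooth convex function $\chi$ which vanishes on $(-\infty,\beta/2]$ and has $\chi'=1$ on $[\beta,\infty)$. Put $v=\chi(u)$ in $\Omega$ and $v=0$ elsewhere. Then $f=1+\mathrm Lv$ equals $1$ outside $\Omega$, while in $\Omega$
$$f=1-\chi'(u)+\chi''(u)|\nabla u|^2\geqslant0 .$$
Thus $f$ is a smooth probability density which vanishes on $\{u>\beta\}$. Moreover $\nabla(-\mathrm L)^{-1}(f-1)=-\nabla v$, and $|\nabla v|\leqslant|\nabla u|\mathbf 1_\Omega$.

Any coupling of $\mu$ with $f\,d\mu$ must move all the mass out of $\{u>\beta\}$. Suppose that $\mathrm W_p^p(f\,d\mu,\mu)\leqslant K\|f-1\|^p_{\mathrm H^{-1,p}(\mu)}$ for all smooth densities. Letting $\beta\to0$, we obtain
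$$\int_\Omega\rho(x,\Omega^c)^p\,d\mu\leqslant K\int_\Omega|\nabla u|^p\,d\mu.\tag{25}$$
In the same way, a bound for $p=\infty$ with constant $K$ implies $\sup_\Omega\rho(\cdot,\Omega^c)\leqslant K\sup_\Omega|\nabla u|$.

For Theorem 3 (ii), take for $\Omega$ a geodesic ball of radius $r\to0$ around an interior point. After rescaling, the metric converges smoothly to the Euclidean one. By Schauder estimates, $u/r^2$ converges in $C^1$ on the closed unit ball to $(1-|x|^2)/2d$. In the limit, (25) reads
$$\mathbb E\big((1-R)^p\big)\leqslant K\,\mathbb E\big((R/d)^p\big),$$
where $R$ is the norm of a uniform point in the unit ball. By (24), $K\geqslant K_{p,d}$. For $p=\infty$ we get $K\geqslant d$.

For the Gaussian measure, take $\Omega=\{x_1>r\}$ and
$$u(x)=\int_r^{x_1}e^{y^2/2}\int_y^\infty e^{-z^2/2}\,dz\,dy .$$
Then $\mathrm Lu=-1$ and $|\nabla u|\leqslant1/r$ in $\Omega$. The preceding construction applies without change, and (25) gives
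$$\frac1{\mu(\Omega)}\int_\Omega r^p(x_1-r)^p\,d\mu\leqslant K .$$
The left-hand side tends to $\Gamma(p+1)$ as $r\to\infty$. This completes the proofs of Theorems 1 and 3.

To see that convexity is needed, let $\mu$ be the Pareto law on $[1,\infty)$ with tail $x^{-b}$, where $b>p$, and let $\nu=\delta_1$. The flux is $J(x)=-x/b$, and
$$\frac{\mathrm W_p^p(\nu,\mu)}{\int|J|^p\,d\mu}=\frac{b^p\,\Gamma(p+1)\,\Gamma(b-p+1)}{\Gamma(b+1)}\longrightarrow p^p\qquad\text{as }b\downarrow p .$$

Inequality (25) has a classical meaning for $p=2$. The torsional rigidity of an open set $\Omega\subset\mathbb R^d$ is
$$T(\Omega)=\sup_{0\neq g\in C_c^\infty(\Omega)}\frac{\big(\int g\,dx\big)^2}{\int|\nabla g|^2\,dx}.$$
Its comparison with the second moment of the distance to the boundary has been studied for instance in [2, 4]. We are not aware of an earlier proof of the sharp constant for general open sets.

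**Corollary 6.** *For every open set $\Omega\subset\mathbb R^d$ of finite volume,*
$$\int_\Omega\rho(x,\Omega^c)^2\,dx\leqslant\frac{2d}{d+1}\,T(\Omega),$$
*with equality for balls.*

**Proof.** If $\Omega$ is smooth and bounded, then $T(\Omega)=\int_\Omega|\nabla u|^2dx$. Apply (25), with $K=K_{2,d}$, to the uniform measure on a large ball containing $\overline\Omega$. In general, exhaust $\Omega$ by smooth bounded open sets, and use the monotonicity of $T$ together with monotone convergence. Equality for balls is (24). $\square$

The case $p=\infty$ gives an exact form, on closed manifolds, of the passage from discrepancy to bounded displacement found in [7, 16]. Write $\mathrm{Per}_\mu(E)$ for the integral of $e^{-V}$ over $\partial E$.

**Corollary 7.** *In setting* (A), *assume that $\partial M=\emptyset$ and $N<\infty$. Let $\nu$ be a probability measure such that*
$$|\nu(E)-\mu(E)|\leqslant\lambda\,\mathrm{Per}_\mu(E)$$
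*for all smooth open sets $E$. Then $\mathrm W_\infty(\nu,\mu)\leqslant N\lambda$. If $N=d$, the constant is optimal.*

**Proof.** By Sard's theorem and the co-area formula, $|\int h\,d(\nu-\mu)|\leqslant\lambda\int|\nabla h|\,d\mu$ for all smooth $h$. The Hahn–Banach theorem provides a vector field $J$ with $|J|\leqslant\lambda$ satisfying (4) for smooth $h$, and then for Lipschitz $h$ by approximation. Apply (7).

Conversely, by the divergence theorem, the smooth densities constructed above satisfy the hypothesis with $\lambda=\sup|\nabla u|$. Small balls thus give the optimality. $\square$

## §7. Application to the matching problem

Let $X_1,\dots,X_n$ be independent with law $\mu$, and let $\mu_n=\frac1n\sum_{i=1}^n\delta_{X_i}$. Denote by $p_t$ the heat kernel of $\mathrm L$, and by $\mu_n^t$ the regularization of $\mu_n$ by the heat flow at time $t$. In setting (A), or for the Gaussian measure with $N=\infty$, Theorem 2 and the variance computation of [8, (22)] give
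$$\mathbb E\big(\mathrm W_2^2(\mu_n^t,\mu)\big)\leqslant\frac{K_{2,N}}n\int_{2t}^\infty\int_M\big[p_s(x,x)-1\big]\,d\mu(x)\,ds ,$$
with $K_{2,N}\leqslant2$ in place of $4$.

The gain is larger when $p$ grows with $n$, a regime considered at the end of [8, §4]. Let $\mu$ be uniform on the torus $\mathbb R^d/\mathbb Z^d$, where $d\geqslant2$. Let $2\leqslant p\leqslant n$, and set $r=\frac14(p/n)^{1/d}$. Below, $C$ depends only on $d$.

Spreading each atom of $\mu_n$ uniformly over the ball of radius $r$ moves mass by at most $r$. A flux from $\mu$ to the resulting measure is
$$J(y)=\frac1n\sum_{i=1}^nk(y-X_i),$$
where $k$ is the gradient of the Green function averaged over such a ball. This field has mean zero and satisfies $|k(x)|\leqslant C(\rho(x,0)+r)^{1-d}$. Hence $\|k\|_2^2\leqslant Cr^{2-d}$ if $d\geqslant3$, and $\|k\|_2^2\leqslant C\log\frac1r$ if $d=2$. The moment form of Bernstein's inequality gives, for every $y$,
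$$\big[\mathbb E(|J(y)|^p)\big]^{1/p}\leqslant C\Big(\sqrt{\frac pn}\,\|k\|_2+\frac pn\,\|k\|_\infty\Big).$$
Since $K_{p,d}^{1/p}\leqslant d$, Theorem 2 yields
$$\big[\mathbb E\big(\mathrm W_p^p(\mu_n,\mu)\big)\big]^{1/p}\leqslant
\begin{cases}C\big(\frac pn\log\frac{en}p\big)^{1/2}&\text{if }d=2,\\[4pt] C\big(\frac pn\big)^{1/d}&\text{if }d\geqslant3.\end{cases}\tag{26}$$
The same argument with (1) would lose a factor $p$.

For $d\geqslant3$, the bound (26) has the correct order jointly in $p$ and $n$. Indeed, a given ball of radius $r/C$ contains no sample point with probability at least $e^{-p}$, so that $\mathbb E(\mathrm W_p^p(\mu_n,\mu))\geqslant e^{-p}(r/C)^p$.

For two independent samples, the longest edge of an optimal $\mathrm W_p$ matching is at most $n^{1/p}$ times their $\mathrm W_p$ distance. Take $p=\log n$, with $n\geqslant8$. For $d\geqslant3$, (26) then recovers the rate $(\log n/n)^{1/d}$ of P. Shor and J. Yukich [15] for the minimax matching. Such orders are known by other methods (see also [18]); the point is that the linearization argument now reaches them. For $d=2$, (26) gives $\log n/\sqrt n$. This improves on the bound $(\log n)^{3/2}/\sqrt n$ of [8], but does not reach the exact order $(\log n)^{3/4}/\sqrt n$ of T. Leighton and P. Shor [10].
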